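\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\Cx}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\gap}{\operatorname{gap}}

\title{Learning switched non-linear dynamical systems\\ when the modes are hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each step, a switched system applies one of $K$ unknown maps, drawn with probabilities $p$, and adds noise. We ask how well the maps can be learned from one trajectory of length $T$ when the draws are not recorded. For a known noise law, and with no separation between the maps, we bound the prediction risk through the metric entropy $J$ of the function class. Unless the class is too rough, the critical radius solves $Tr^{2m}\asymp J(r)$. Here $m\in\{K,\dots,2K-1\}$ is a combinatorial invariant of $p$, and $m=2K-1$ when $p$ is unknown. For $\beta$-H\"older maps on $\R^d$ and Gaussian noise, the minimax risk is $T^{-2\beta/(2m\beta+d)}$ up to logarithms. This holds for every $K$ if $\beta\ge d/2$, and for every $\beta>0$ if $K=2$. A second estimator handles arbitrary hidden switching and adapts to separation. For very rough classes, we show that the critical equation can fail for every estimator.
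\end{abstract}

\section{Introduction}

Faults, contact changes and market regimes all alter the law of motion of a system, and usually only their effect on the state is measured. A basic model for such data is
\begin{equation}\label{eq:model}
X_{t+1}=f^*_{s(t+1)}(X_t)+\varepsilon_{t+1},\qquad t=0,\dots,T-1,\quad X_0=0.
\end{equation}
The maps $f_1^*,\dots,f_K^*:\R^d\to\R^d$ belong to a known class $\F$, the excitations $\varepsilon_t$ are i.i.d., and the modes $s(t)$ are i.i.d.\ with probabilities $p_1,\dots,p_K$.

Wang and Tyagi \cite{WT} study \eqref{eq:model} with observed modes. The sample then splits into $K$ regression problems. For $\beta$-H\"older maps with $\beta>d/2$, their bound for mode $i$ is $(Tp_i)^{-2\beta/(2\beta+d)}$, up to logarithms and a dependence factor. We consider the same model when only $X_1,\dots,X_T$ are observed. It turns out that the mode probabilities then determine the exponent of the rate, as well as the effective sample size.

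\subsection{Contributions}
\begin{enumerate}
\item We prove a high-probability risk bound for a general class $\F$ in terms of its metric entropy (Theorem \ref{thm:main}). The maps may cross, touch or coincide on arbitrary sets.
\item We identify the quantity that sets the exponent, the \emph{crossing number} $m(p)$, and prove a matching lower bound for every $p$ (Theorem \ref{thm:lower}). With three modes it equals $3$, $4$ and $5$ for $p=(\frac13,\frac13,\frac13)$, $(\frac14,\frac14,\frac12)$ and $(\frac15,\frac3{10},\frac12)$ respectively. We also show that the effective sample size of a rare mode is $Tp_i^2$.
\item The exponent for unknown $p$ is attainable along the observed trajectory under Markov, state-dependent or adversarial switching. The same estimator recovers the observed-mode rate when the maps are separated and no mode is rare (Theorem \ref{thm:arb}).
\item Some restriction on roughness is necessary. For $K\ge4$ equally likely modes and small $\beta/d$, every estimator is polynomially slower than the critical equation predicts (Theorem \ref{thm:rough}).
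\end{enumerate}

\subsection{Related work}
\paragraph{Learning dynamical systems.}
Entropy bounds for a single trajectory are given in \cite{ZT} for $K=1$ and in \cite{WT} for observed modes. For hidden modes, \cite{Meta} gives generalization bounds for switched linear models, and \cite{FRR} studies asymptotic normality for nonparametric Markov-switching autoregressions. The algebraic method of \cite{Vidal}, corrected for noise in \cite{HLD}, identifies linear modes through a polynomial that vanishes on all of them. Theorem \ref{thm:arb} builds on that idea.

\paragraph{Mixtures of regressions.}
For nonparametric components, \cite{HLW} proves pointwise asymptotics under a transversality condition. Uniform consistency with an unknown noise law is proved in \cite{AY}, given a point of separation and distinct weights. We know of no earlier minimax rate for nonparametric components without separation, even with independent data.

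\paragraph{Finite mixtures.}
When the maps are constant, \eqref{eq:model} is a location mixture. Its minimax Wasserstein error is $T^{-1/(4K-2)}$ for unknown weights \cite{HK,WY} and $T^{-1/(2K)}$ for equal weights \cite{HMLM}. A transition between equal and unequal known weights is established in \cite{MH} for two location-scale components. The crossing number gives the exponent for every known weight vector, which appears to be new even in this case.

We use several known ideas: estimation by tests over nets \cite{Birge}, unbiased moment estimates \cite{Lindsay,WY}, and polynomials whose roots are the sign changes of a difference of distribution functions \cite{KS}. Theorem \ref{thm:rough} lets a rough function imitate noise, as in lower bounds for variance estimation \cite{WBCL,SGWH}.

\section{Problem setup and main results}

Let $K,T\ge2$ and $[K]=\{1,\dots,K\}$. Except in Theorem \ref{thm:arb}, the modes are i.i.d.\ and independent of the excitations. Their law $p^*$ lies in a known set $\Pp$ of probability vectors with positive entries. The main cases are a singleton (known probabilities) and the set of all such vectors (unknown probabilities).

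Labels cannot be followed through points where two maps meet. With equal probabilities, for example, $(x/2,-x/2)$ and $(|x|/2,-|x|/2)$ generate the same process. We therefore match labels at each state. Let $\mu_T=\frac1T\sum_{t<T}\operatorname{law}(X_t)$ be the average law of an independent test trajectory. For an estimate $(\widehat f,\widehat p)\in\F^K\times\Pp$, put $e_i(x)=\min_j|\widehat f_j(x)-f_i^*(x)|$ and
\[
\Risk_i=\int e_i^2\,d\mu_T,\qquad
\Risk^w=\int\min_{\pi}\sum_{i,j}\pi_{ij}\,|f_i^*(x)-\widehat f_j(x)|^2\,d\mu_T(x),
\]
where $\pi$ ranges over the couplings of $p^*$ and $\widehat p$. These are label-free versions of the conditional risk and the total weighted risk of \cite{WT}. The second integrand is a squared Wasserstein distance, and $\Risk^w\ge\sum_ip_i^*\Risk_i$.

\subsection{Preliminaries}
\begin{assumption}[Excitation]\label{as:noise}
The law of $\varepsilon$ is known and sub-gaussian. It has a density that is bounded away from zero on each ball.
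\end{assumption}
\begin{assumption}[Stability]\label{as:stab}
For some $a\in(0,1)$ and $b>0$, every $f\in\F$ is measurable and satisfies $|f(x)|\le a|x|+b$ on $\R^d$.
\end{assumption}

Both assumptions are in force throughout. They imply that the risks are bounded by a constant.

Fix $\delta\in(0,1)$ and let $\Lambda=\log(eT/\delta)$. Constants $c,C$ depend on $d,K,a,b$, the noise law, and the H\"older parameters when these are present. We write $A\lesssim A'$ for $A\le C\Lambda^CA'$, so \emph{this symbol hides logarithms}.

Let $\B$ be the centered ball of radius $R_T=C\sqrt\Lambda$, with $C$ large, and let $M=1+aR_T+b$. Let $N_\eta\subset\F$ be a smallest $\eta$-net for the uniform norm on $\B$, assumed finite, and put $J(\eta)=\log|N_\eta|$. We use the scales $\D=\{1,\frac12,\frac14,\dots\}\cap[1/T,1]$, the smallest being $\tau_0$. For $\tau\le r$ in $\D$, define
\[
\Cx(r,\tau)=1+J(r)+\max_{\eta\in\D,\ \tau\le\eta\le r}\eta^2J(\eta).
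\]

\begin{definition}[Crossing number]
For $p,p'\in\Pp$, let $w=(p_1,\dots,p_K,-p'_1,\dots,-p'_K)$ and $w(S)=\sum_{j\in S}w_j$. A chain $S_1\subset\dots\subset S_k$ of subsets of $[2K]$ is \emph{alternating} if $w(S_1),\dots,w(S_k)$ are non-zero and alternate in sign. The crossing number $m(\Pp)$ is the largest such $k$ over all $p,p'\in\Pp$. We write $m(p)$ for $m(\{p\})$.
\end{definition}

\begin{claim}\label{cl:m}
We have $K\le m(\Pp)\le2K-1$. If the smallest entry of $p$ occurs $k$ times, then $m(p)\ge2K-k$, with equality when all the other entries are twice the smallest.
\end{claim}

The proof is in Appendix \ref{app:tech}. Thus $m(p)=K$ exactly when $p$ is uniform, and every value up to $2K-1$ occurs. The value $2K-1$ holds for almost every known $p$, and for unknown probabilities.

\subsection{Main results}
Write $m=m(\Pp)$ and $m'=\max\{2,m-1\}$. For $\omega\in(0,1]$, call $r\in\D$ \emph{$\omega$-admissible} if some $\tau\in\D$ with $\tau\le r$ satisfies
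\begin{equation}\label{eq:crit}
T\omega^2r^{2m}\ge\Cx(r,\tau)\qquad\text{and}\qquad\tau^2\le c_0\Lambda^{-m}\omega r^{m'},
\end{equation}
where $c_0>0$ is a small constant.

\begin{theorem}\label{thm:main}
There is an estimator $(\widehat f,\widehat p)$, based on $X_1,\dots,X_T$ alone, such that with probability at least $1-\delta$,
\[
\Risk^w\lesssim r^2\ \text{ for every $1$-admissible $r$},\qquad
\Risk_i\lesssim r^2\ \text{ for every $p_i^*$-admissible $r$}.
\]
\end{theorem}

If $\eta^2J(\eta)\lesssim1$, then up to logarithms \eqref{eq:crit} reads $T\omega^2r^{2m}\ge1+J(r)$. When $m\le3$ and $\omega=1$, the scale $\tau$ may be taken within a logarithmic factor of $r$, however rough the class is.

Let $\mathcal H^\beta$ consist of the maps satisfying Assumption \ref{as:stab} whose $\beta$-H\"older norm on the centered ball of radius $R$ is at most $LR$, for every $R\ge1$. Here $L>0$ is fixed.

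\begin{corollary}[H\"older class]\label{cor:holder}
Let $\F=\mathcal H^\beta$. With probability at least $1-\delta$,
\[
\Risk^w\lesssim T^{-\frac{2\beta}{2m\beta+d}}\quad\text{if }\beta\ge\frac d2-\frac d{m'},
\qquad
\Risk_i\lesssim\big(Tp_i^{*2}\big)^{-\frac{2\beta}{2m\beta+d}}\quad\text{if }\beta\ge\frac d2.
\]
If $\beta<d/2-d/m'$, the first bound holds with $d$ replaced by $m'(d/2-\beta)$ in the exponent.
\end{corollary}

\begin{corollary}[Linear and constant maps]\label{cor:linear}
If $\F=\{x\mapsto Ax:\|A\|_2\le a\}$, then with probability at least $1-\delta$,
\[
\min_j\|\widehat A_j-A_i^*\|_F^2\lesssim\Risk_i\lesssim(Tp_i^{*2})^{-1/m},\qquad\Risk^w\lesssim T^{-1/m}.
\]
The risk bounds also hold for the constant maps of norm at most $b$. For both classes, the exponent $1/m(p)$ is optimal for Gaussian noise and every known $p$.
\end{corollary}

For the lower bounds, let $\varepsilon\sim N(0,I_d)$ and define
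\[
\mathfrak M_T(p)=\inf_{\widehat f}\ \sup_{f^*\in(\mathcal H^\beta)^K}\E\sum_i\Risk_i .
\]
The infimum is over all estimators of $K$ maps, and they may use $p^*=p$.

\begin{theorem}\label{thm:lower}
For every $p$ and $\beta>0$, there is $c_p>0$ such that $\mathfrak M_T(p)\ge c_pT^{-2\beta/(2m(p)\beta+d)}$. If $p_j\ge2p_1$ for all $j\ge2$, then, with $c$ independent of $p$,
\[
\mathfrak M_T(p)\ge c\min\Big\{1,(Tp_1^2)^{-\frac{2\beta}{(4K-2)\beta+d}}\Big\}.
\]
\end{theorem}

Taking $\delta=1/T$ shows that the first displayed rate in Corollary \ref{cor:holder} is minimax up to logarithms, for every known $p$ and for unknown $p$. The second part of Theorem \ref{thm:lower} shows that the dependence on $Tp_i^{*2}$ cannot be improved in general.

A natural alternative is to estimate the transition density at the usual nonparametric rate, and then invert the mixture at each state. Worst-case inversion gives only $T^{-2\beta/(2m\beta+md)}$. Our tests pay the full entropy only at the scale $r$ of the final error, which is why $md$ becomes $d$.

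We next drop the assumption on the modes. Let $(\G_t)$ be a filtration to which $(X_t)$ is adapted, with $\varepsilon_{t+1}$ independent of $(\G_t,s(t+1))$. Set $\pi_{t,i}=\mathbb P(s(t+1)=i\mid\G_t)$ and
\[
\widehat\Risk=\frac1T\sum_{t<T}\sum_i\pi_{t,i}\,e_i(X_t)^2 .
\]
If an adversary chooses $s(t+1)$ from the past, this is the average squared error on the active mode.

\begin{theorem}\label{thm:arb}
There is an estimator $\widehat f$, using no information about the switching, for which the following hold with probability at least $1-\delta$, for all $r\in\D$.
\begin{enumerate}
\item[(a)] If $Tr^{4K-2}\ge\Cx(r,\tau_0)$, then $\widehat\Risk\lesssim r^2$.
\item[(b)] Suppose that all $\pi_{t,i}\ge p_0>0$, and that at each $x\in\B$ some $K_0$ of the points $f_j^*(x)$ are pairwise at least $\rho_0>0$ apart. Let $m_0=2(K-K_0)+1$. If $Tr^{2m_0}\ge\Cx(r,\tau_0)$, then $\widehat\Risk\lesssim r^2$, and for i.i.d.\ modes also $\Risk_i\lesssim r^2$.
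\end{enumerate}
The constants in (b) depend on $p_0$ and $\rho_0$. The estimator does not use $p_0$, $\rho_0$ or $K_0$.
\end{theorem}

For $\mathcal H^\beta$ with $\beta\ge d/2$, part (b) gives $T^{-2\beta/(2m_0\beta+d)}$. This is a nonparametric counterpart of the local rate in \cite{HK}. When $K_0=K$, it is the rate for observed modes.

\begin{theorem}\label{thm:rough}
Let $K\ge4$, let $p$ be uniform, and let $\beta<d(K-3)/(16K)$. There is $\nu>0$ such that $\mathfrak M_T(p)\ge T^{\nu}\,T^{-2\beta/(2K\beta+d)}$ for all large $T$.
\end{theorem}

Wang and Tyagi conjecture that their slower rate for empirical risk minimization in the rough regime is structural. In ordinary regression, such a loss can be avoided by minimizing over a net (see \cite{Han}). Theorem \ref{thm:rough} exhibits a loss, caused by hiding the modes, that no estimator avoids.

We do not determine the exact exponent when $m\ge4$ and $\beta<d/2-d/(m-1)$. Our estimators search over nets, and we make no claim of computational efficiency.

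\section{Proof of Theorem \ref{thm:main}}

The estimator is defined by a finite family of tests, built from the following objects.

\begin{itemize}
\item \emph{Directions.} Let $\Theta$ consist of the unit vectors along $(1,l,\dots,l^{d-1})$, for $1\le l\le2K^2d$. Any $d$ of them form a basis, so for $v\ne0$ at most $d-1$ of them satisfy $|\theta\cdot v|<c|v|$. Hence, for any $2K$ points, projection onto some $\theta\in\Theta$ preserves all pairwise distances up to the factor $c$. We call such a $\theta$ \emph{good}. For $g\in\F^{2K}$, write $\theta\cdot g=(\theta\cdot g_j)_{j\le2K}$.

\item \emph{Sets.} Given $\theta\in\Theta$ and $\bar g\in N_r^{2K}$, form the algebra of subsets of $\B$ generated by
\[
\{x\in\B:\theta\cdot(\bar g_j-\bar g_l)(x)\ge\Delta\},\qquad j,l\in[2K],\ \Delta\in\D .
\]
It has at most $(|\D|+1)^{4K^2}$ atoms. The union $\mathcal E_r$ of these algebras therefore satisfies $\log|\mathcal E_r|\lesssim1+J(r)$. Put $n_E=\sum_{t<T}\one_E(X_t)$.

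\item \emph{Polynomials.} A \emph{lattice function} of $y\in\R^{2K}$ is obtained from its coordinates by taking maxima and minima. There are finitely many. Each is $1$-Lipschitz for $\|\cdot\|_\infty$, and its value is always a coordinate of $y$. Let $\mathcal Q$ be the finite family of maps $y\mapsto Q_y$ of either of the forms
\[
Q_y(u)=\pm\int_0^u\prod_{k=1}^n(v-z_k(y))\,dv,\qquad Q^U_y(u)=\prod_{l\in[2K]\setminus U}(u-y_l),
\]
where $0\le n\le2K-2$, the $z_k$ are lattice functions, and $\emptyset\ne U\subseteq[K]$. On $[-M,M]^{2K}$, the coefficients of $Q_y$ and their Lipschitz constants are $\lesssim1$.

\item \emph{Unbiased evaluation.} On polynomials of degree less than $2K$, the map $V\mapsto\E V(\cdot+\theta\cdot\varepsilon)$ is triangular with unit diagonal. Let $H_\theta$ be its inverse, and put $Z_t(V)=(H_\theta V)(\theta\cdot X_{t+1})$. If $V$ is $\G_t$-measurable, then
\[
\xi_t(V)=Z_t(V)-\sum_i\pi_{t,i}V(\theta\cdot f_i^*(X_t))
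\]
has conditional mean zero. In this section $\G_t=\sigma(X_0,\dots,X_t)$, so $\pi_{t,i}=p_i^*$.
\end{itemize}

For $\emptyset\ne S\subsetneq[2K]$, let $\gap_S(y)=(\min_{j\notin S}y_j-\max_{j\in S}y_j)_+$. The first proposition provides one element of $\mathcal Q$ that detects this gap, whatever the order of the points on either side of it.

\begin{proposition}[Lipschitz certificate]\label{prop:cert}
Let $p,p'\in\Pp$, $w=(p,-p')$ and $w(S)\ne0$. There is $Q\in\mathcal Q$ with the following property. If $y\in[-M,M]^{2K}$, $0<\Delta\le\min\{1,\gap_S(y)\}$ and $\|y'-y\|_\infty^2\le cM^{-m}|w(S)|\Delta^{m'}$, then
\[
\sum_jw_jQ_{y'}(y_j)\ge c\,|w(S)|\,\Delta^m .
\]
\end{proposition}

\begin{proposition}[Uniform deviations]\label{prop:dev}
Let $\Gamma(E,r,\tau)=C_1\Lambda^{C_1}\sqrt{n_E\,\Cx(r,\tau)}$, with $C_1$ large. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $X_0,\dots,X_T\in\B$;
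\item[(ii)] for all $\theta\in\Theta$, $Q\in\mathcal Q$, $\tau\le r$ in $\D$, $E\in\mathcal E_r$ and $g\in N_\tau^{2K}$,
\[
\Big|\sum_{t<T}\one_E(X_t)\,\xi_t\big(Q_{\theta\cdot g(X_t)}\big)\Big|\le\Gamma(E,r,\tau);
\]
\item[(iii)] if the modes are i.i.d., then $T\mu_T(E)\lesssim n_E+1+J(r)$ for all $r\in\D$ and $E\in\mathcal E_r$.
\end{enumerate}
Moreover, $\int_{\B^c}(1+|x|^2)\,d\mu_T\le1/T$.
\end{proposition}

Both risks are controlled by gaps.

\begin{lemma}\label{lem:gaps}
For $y\in\R^{2K}$ and $w=(p,-p')$, with $\pi$ ranging over the couplings of $p$ and $p'$,
\begin{align*}
\min_\pi\sum_{i,j}\pi_{ij}(y_i-y_{K+j})^2&\le2K\sum_S|w(S)|\gap_S(y)^2,\\
\min_j|y_i-y_{K+j}|&\le K\max_{S:\,|w(S)|\ge p_i/2}\gap_S(y).
\end{align*}
\end{lemma}
\begin{proof}
The monotone coupling moves mass $|w(S)|$ across the gap that has $S$ on its left. Each displacement is a sum of fewer than $2K$ gaps, so Cauchy--Schwarz gives the first bound.

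Let $\rho=\min_j|y_i-y_{K+j}|>0$. Each of $(y_i-\rho,y_i)$ and $(y_i,y_i+\rho)$ contains at most $K-1$ coordinates of $y$, and hence an open interval of length $\rho/K$ containing none. The coordinates between these two intervals have positive weights and include $y_i$. One of the two gaps therefore has $|w(S)|\ge p_i/2$.
\end{proof}

We also use dyadic summation: for $0\le F\le2M$, $A\ge1$ and $\Delta_0\in\D$,
\begin{equation}\label{eq:dyadic}
F^2\le A^2\Delta_0^2+4(A^2+M^2)\sum_{\Delta\in\D,\ \Delta\ge\Delta_0}\Delta^2\,\one\{F\ge A\Delta\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: The estimator.} Consider pairs $(f,p)$ with $f\in N_{\tau_0}^K$ and $p$ in a finite $1/T$-net contained in $\Pp$. Accept a pair if, for every choice of indices in Proposition \ref{prop:dev}(ii),
\begin{equation}\label{eq:accept}
\Big|\sum_{t<T}\one_E(X_t)\Big[Z_t(V_t)-\sum_jp_jV_t(\theta\cdot f_j(X_t))\Big]\Big|\le2\Gamma(E,r,\tau),\qquad V_t=Q_{\theta\cdot g(X_t)}.
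\end{equation}
Let $(\widehat f,\widehat p)$ be the first accepted pair, or a fixed pair if none is accepted.

Work on the event of Proposition \ref{prop:dev}. At $(f^*,p^*)$, the left side of \eqref{eq:accept} is at most $\Gamma$. Moving to the nearest net pair changes it by $\lesssim n_E/T$. So some pair is accepted, provided $C_1$ is large.

\emph{Step 2: One gap at one scale.} Let $(r,\tau)$ satisfy \eqref{eq:crit}. Fix $\theta$, and put $w=(p^*,-\widehat p)$ and $y(x)=\theta\cdot(f^*,\widehat f)(x)$. Let $\bar g\in N_r^{2K}$ and $g\in N_\tau^{2K}$ be nearest to $(f^*,\widehat f)$. Fix $S$ with $w(S)\ne0$, and let $\lambda=\min\{1,|w(S)|/\omega\}$. For $\Delta\in\D$ with $\lambda\Delta^2\ge16r^2$, define
\[
E=\{x\in\B:\gap_S(\theta\cdot\bar g(x))\ge\Delta\}\in\mathcal E_r .
\]
Since $\Delta\ge4r$, the set $E$ contains every $x\in\B$ with $\gap_S(y(x))\ge2\Delta$, and $\gap_S(y)\ge\Delta/2$ on $E$. Also $|w(S)|\Delta^{m'}\ge\omega r^{m'}$. By \eqref{eq:crit}, Proposition \ref{prop:cert} thus applies on $E$ with $\Delta/2$ and $y'=\theta\cdot g(x)$.

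For the resulting $Q$, compare \eqref{eq:accept} at $(\widehat f,\widehat p)$ with Proposition \ref{prop:dev}(ii). The terms $Z_t$ cancel, leaving
\[
c\,n_E|w(S)|\Delta^m\le\sum_{t<T}\one_E(X_t)\sum_jw_jV_t(y_j(X_t))\le3\Gamma(E,r,\tau).
\]
Hence $n_E\lesssim\Cx(r,\tau)/(w(S)^2\Delta^{2m})$. Proposition \ref{prop:dev}(iii) and \eqref{eq:crit} give $\mu_T(E)\lesssim\lambda^{-2}(r/\Delta)^{2m}$. As $m\ge2$,
\begin{equation}\label{eq:onescale}
\lambda\Delta^2\mu_T(E)\lesssim r^2\cdot\frac{r^2}{\lambda\Delta^2}\Big(\frac r\Delta\Big)^{2m-4}\le r^2 .
\end{equation}

\emph{Step 3: Summation.} We claim that
\begin{equation}\label{eq:gapint}
\lambda\int_\B\gap_S(y(x))^2\,d\mu_T(x)\lesssim r^2 .
\end{equation}
If $\lambda<16r^2$, this follows from $\gap_S\le2M$. Otherwise, let $\Delta_0$ be the smallest scale with $\lambda\Delta_0^2\ge16r^2$, so that $\lambda\Delta_0^2\le64r^2$. Then \eqref{eq:dyadic} with $A=2$ and \eqref{eq:onescale} prove \eqref{eq:gapint}.

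At each $x\in\B$, apply Lemma \ref{lem:gaps} in a good direction. For $\omega=1$ we have $\lambda=|w(S)|$. For $\omega=p_i^*$ we have $\lambda\ge1/2$ whenever $|w(S)|\ge p_i^*/2$. Summing \eqref{eq:gapint} over $\theta$ and $S$ bounds the contribution of $\B$ to the respective risks. The complement contributes at most $C/T\le Cr^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:cert}}

Let $A_u=\{j:y_j\le u\}$ and $D_y(u)=w(A_u)$. Then $|D_y|\le1$. Since $\sum_jw_j=0$, every polynomial $V$ satisfies
\begin{equation}\label{eq:parts}
\sum_jw_jV(y_j)=-\int V'(u)D_y(u)\,du .
\end{equation}
We seek a polynomial with the sign of $D_y$. The sign changes of $D_y$ appear and disappear as $y$ moves, so using them directly as roots would not be continuous in $y$. We instead count the sign changes in the worst possible ordering.

\emph{Step 1: Choosing the roots.} For $A\supseteq S$, let $n^+(A)$ be the largest $k$ for which there is an alternating chain $S=S_0\subset\dots\subset S_k$ with $S_k\subseteq A$. For $A\subseteq S$, define $n^-(A)$ in the same way, using chains $S=S_0\supset\dots\supset S_k$ with $S_k\supseteq A$. The function $n^+$ is non-decreasing and $n^-$ is non-increasing. If $w(A)\ne0$, then
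\begin{equation}\label{eq:parity}
\operatorname{sgn}w(A)=(-1)^{n^\pm(A)}\operatorname{sgn}w(S),
\end{equation}
since otherwise $A$ could be appended to a longest chain. Joining two chains at $S$ shows that $n:=n^+([2K])+n^-(\emptyset)\le m-1$.

For $1\le k\le n^+([2K])$ and $1\le k\le n^-(\emptyset)$ respectively, define the lattice functions
\[
z_k^+(y)=\min_{A\supseteq S:\ n^+(A)\ge k}\ \max_{j\in A}y_j,\qquad
z_k^-(y)=\max_{A\subseteq S:\ n^-(A)\ge k}\ \min_{j\notin A}y_j .
\]
Put
\[
q_y(u)=\operatorname{sgn}w(S)\prod_k(z_k^+(y)-u)\prod_k(u-z_k^-(y)),\qquad Q_y(u)=-\int_0^uq_y .
\]
Then $Q\in\mathcal Q$.

\emph{Step 2: The sign is correct.} As $\gap_S(y)>0$, each $A_u$ contains $S$ or is contained in $S$. By monotonicity, $z_k^+\le u$ if and only if $A_u\supseteq S$ and $n^+(A_u)\ge k$. Likewise, $z_k^->u$ if and only if $A_u\subseteq S$ and $n^-(A_u)\ge k$. So, when $u$ is not a coordinate of $y$, the two products have exactly $n^\pm(A_u)$ negative factors. By \eqref{eq:parity}, $q_yD_y\ge0$ almost everywhere.

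\emph{Step 3: Perturbing the roots.} By \eqref{eq:parts}, we must bound $\int q_{y'}D_y$ from below. If $n=0$, it is at least $|w(S)|\Delta$, which suffices.

Let $n\ge1$ and $\tau=\|y'-y\|_\infty$. The hypothesis gives $\tau\le\Delta/8$. Let $u_0$ be the midpoint of the gap, and let $\rho$ be the largest distance from $u_0$ to a root of $q_y$. All these distances lie in $[\Delta/2,2M]$, and each root moves by at most $\tau$ when $y$ is replaced by $y'$. The interval $|u-u_0|\le\Delta/8$ therefore contributes at least $c|w(S)|\Delta^n\rho$.

The integrand can be negative only between a root and its displaced copy. This set has length at most $n\tau$, and on it $|q_{y'}|\le\tau(3\rho)^{n-1}$. Hence
\[
\int q_{y'}D_y\ge\rho\,\big(c|w(S)|\Delta^n-C\tau^2\rho^{n-2}\big).
\]
The hypothesis on $\tau$ makes the second term at most half the first. For $n=1$ this uses $\rho\ge\Delta/2$ and $m'\ge2$. For $n\ge2$ it uses $\rho\le2M$ and $n\le m'$. The integral is thus at least $c|w(S)|\Delta^{n+1}\ge c|w(S)|\Delta^m$. \qed

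\section{Proof of Proposition \ref{prop:dev}}

\emph{Step 1: Localization.} Under any switching, $|X_t|\le\sum_{k<t}a^k(b+|\varepsilon_{t-k}|)$. So the sub-gaussian norm of $|X_t|$ is bounded uniformly in $t$. With a large constant in $R_T$, this gives the tail integral bound, and (i) with probability at least $1-\delta/3$.

\emph{Step 2: A single sum.} Fix $\theta$ and $E$. Let $V_t$ be $\G_t$-measurable polynomials of degree less than $2K$, with coefficients bounded by $A\one_E(X_t)$. Set
\[
\xi_t'=\xi_t(V_t)\,\one\{|X_{t+1}|\le M+R_T\},\qquad \xi''_t=\xi'_t-\E[\xi'_t\mid\G_t].
\]
When $X_t\in\B$, the discarded event forces $|\varepsilon_{t+1}|>R_T$. Therefore $|\E[\xi'_t\mid\G_t]|\le A\one_E(X_t)/T$, and $|\xi''_t|\le\sigma\one_E(X_t)$ for a deterministic $\sigma\lesssim A$.

By Hoeffding's lemma, $\exp(\lambda\sum_t\xi''_t-\lambda^2\sigma^2n_E/2)$ has mean at most one. For $x\ge1$, apply Markov's inequality on $\{n_E=n\}$ with $\lambda=\pm\sqrt{2x/n}/\sigma$, for each $n\in[T]$. On (i), outside an event of probability $2Te^{-x}$, we obtain
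\begin{equation}\label{eq:single}
\Big|\sum_t\xi_t(V_t)\Big|\lesssim A\sqrt{n_Ex}.
\end{equation}

\emph{Step 3: Chaining.} Start from $g^\tau=g$, and let $g^{2\eta}\in N_{2\eta}^{2K}$ be nearest to $g^\eta$. Then
\[
Q_{\theta\cdot g}=Q_{\theta\cdot g^r}+\sum_{\eta\in\D,\ \tau\le\eta<r}\big(Q_{\theta\cdot g^\eta}-Q_{\theta\cdot g^{2\eta}}\big).
\]
On $\B$, the first term has coefficients $\lesssim1$. The link at scale $\eta$ has coefficients $\lesssim\eta$ and is determined by $g^\eta$. As $J(r)\le J(\eta)$, the logarithm of the number of pairs $(E,g^\eta)$ is $\lesssim1+J(\eta)$. A union bound in \eqref{eq:single}, with total failure probability $\delta/3$, bounds the sum in (ii) by
\[
\lesssim\sqrt{n_E}\,\Big(\sqrt{1+J(r)}+\sum_{\tau\le\eta<r}\eta\sqrt{1+J(\eta)}\Big)\lesssim\sqrt{n_E\,\Cx(r,\tau)}.
\]

\emph{Step 4: From visit counts to $\mu_T$.} With i.i.d.\ modes, $(X_t)$ is a Markov chain. Its kernel $P$ satisfies $\int|x'|\,P(x,dx')\le a|x|+C$. For $x$ in any fixed ball, $P(x,\cdot)$ dominates a fixed multiple of Lebesgue measure on the unit ball. By Theorem \ref{thm:harris}, there is an integer $1\le\ell\le C\Lambda$ such that $\mu_T$ and all the laws $P^\ell(x,\cdot)$, $x\in\B$, are within $C/T$ of the invariant law in total variation. Thus
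\[
P^\ell(x,E)\ge v:=(\mu_T(E)-C/T)_+\qquad\text{for }x\in\B .
\]
For $1\le k\le n:=\lfloor(T-1)/\ell\rfloor$, let $I_k$ indicate that $X_{k\ell}\in E$ or $X_{(k-1)\ell}\notin\B$. Given the path up to time $(k-1)\ell$, the mean of $e^{-I_k}$ is at most $e^{-v/2}$. So $\sum_kI_k\ge nv/2-x$ with probability at least $1-e^{-x}$. On (i), $\sum_kI_k\le n_E$. Since $T\le(n+1)\ell$, a union bound over $r$ and $E$ proves (iii) with failure probability $\delta/3$. \qed

\section{Proof of Theorem \ref{thm:lower}}

We first show that a longest alternating chain produces two mixtures with $m-1$ equal moments.

\begin{lemma}\label{lem:match}
Let $w=(p,-p)$ and $m=m(p)$. There are $y\in[0,1]^{2K}$, $\zeta\in(0,1]$ and $\sigma>0$ such that
\[
\sum_jw_jy_j^n=0\quad(n<m),\qquad\Big|\sum_jw_jy_j^n\Big|\le n\zeta\quad(n\ge m),
\]
and some $K+1$ coordinates of $y$ are pairwise at least $\sigma$ apart. If $p_j\ge2p_1$ for all $j\ge2$, one can take $\zeta\le2p_1$ and $\sigma$ depending only on $K$.
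\end{lemma}
\begin{proof}
Take an alternating chain $S_1\subset\dots\subset S_m$, and add $S_0=\emptyset$ and $S_{m+1}=[2K]$. Given $0=u_0\le u_1\le\dots\le u_m=1$, set $y_j=u_k$ on the non-empty set $S_{k+1}\setminus S_k$. Then $D_y=w(S_k)$ on $(u_{k-1},u_k)$. With $q(u)=\prod_{k=1}^{m-1}(u-u_k)$, choose the $u_k$ to minimize the continuous function
\[
\Phi=\sum_{k=1}^m|w(S_k)|\int_{u_{k-1}}^{u_k}|q| .
\]

At a minimizer the $u_k$ are distinct. To see this, suppose that $u_i=\dots=u_j=v$ is a maximal block with $i<j$. If $0<v<1$, move $u_i$ to $v-\eta$ and $u_j$ to $v+\eta$. Outside $[v-\eta,v+\eta]$, this multiplies $|q|$ by $1-\eta^2/(u-v)^2$, which saves at least a positive multiple of $\eta^2$. The interval itself contributes $O(\eta^3)$. If $v=0$, move $u_j$ to $\eta$, which saves a positive multiple of $\eta$ at a cost of $O(\eta^2)$. The case $v=1$ is symmetric. Each case contradicts minimality.

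Since the signs alternate, $\Phi=\pm\int qD_y$ with a fixed sign. Differentiate in $u_k$ for $1\le k<m$. The boundary terms vanish because $q(u_k)=0$, so $D_y$ is orthogonal to $q(u)/(u-u_k)$. These polynomials span all polynomials of degree at most $m-2$. Now \eqref{eq:parts} gives the moment statements with $\zeta=\int|D_y|$. Separation follows from $m+1\ge K+1$.

For the last assertion, use a chain with sums $p_1,\,p_1-p_2,\,p_1,\dots,p_1-p_K,\,p_1$. As $\int D_y=0$ and $D_y\le p_1$, we have $\zeta\le2p_1$. Also $|D_y|\ge p_1$ on $(0,1)$. Let $q_k$ be $q$ with its roots among $u_{k-1},u_k$ removed. Then $q_kD_y$ has integral zero, one sign on $(u_{k-1},u_k)$, and the opposite sign elsewhere. Since $q_k$ is monic and $|q_k|\le1$ on $[0,1]$,
\[
2|w(S_k)|(u_k-u_{k-1})\ge\int_0^1|q_kD_y|\ge cp_1 .
\]
The $K$ intervals with $w(S_k)=p_1$ thus have length at least $c/2$, where $c$ depends only on $K$. Their right endpoints, together with $0$, are the required coordinates.
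\end{proof}

Fix a unit vector $\mathbf v$ and a smooth function $0\le\varphi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Divide $[1,2]^d$ into cubes $I$ of side $h$. Let $\varphi_I$ be the rescaled copy of $\varphi$ on $I$, and call $\{\varphi_I=1\}$ the \emph{core} of $I$.

Give the cubes independent uniform types in $\{0,1\}$, and put $\Delta=c_1h^\beta$. On a cube of type $0$ let $f_i^*=\Delta\varphi_Iy_i\mathbf v$, and on a cube of type $1$ let $f_i^*=\Delta\varphi_Iy_{K+i}\mathbf v$. Elsewhere let $f_i^*=0$. For small $c_1$, these maps lie in $\mathcal H^\beta$. For $t\ge1$, the density of $X_t$ on $[1,2]^d$ lies between two positive constants.

Change the type of one cube $I$. By Lemma \ref{lem:kl}, the two transition laws at $x$ have Kullback--Leibler divergence at most $C\zeta^2\Delta^{2m}\one_I(x)$. By the chain rule, the trajectory laws have divergence at most $CTh^d\zeta^2\Delta^{2m}$. Take $1/h=\lceil(T\zeta^2)^{1/(2m\beta+d)}\rceil$ and $c_1$ small. By Pinsker's inequality, any guess of the type of $I$ is then wrong with probability at least $1/4$.

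On the core, the values of the two types include $K+1$ points that are $\sigma\Delta$ apart. At least one is at distance $\sigma\Delta/2$ or more from all $K$ estimated values. Given an estimator, guess the type for which the Lebesgue integral of $\sum_ie_i^2$ over the core is smaller. Each wrong guess contributes at least $c\sigma^2\Delta^2h^d$ to $\sum_i\Risk_i$. Summing over the cubes,
\[
\mathfrak M_T(p)\ge c\sigma^2\Delta^2\ge c\sigma^2\min\big\{1,(T\zeta^2)^{-2\beta/(2m\beta+d)}\big\}.
\]
Both assertions follow from Lemma \ref{lem:match}. \qed

\section{Proof of Theorem \ref{thm:arb}}

\emph{Step 1: The estimator.} Accept $f\in N_{\tau_0}^K$ if
\[
\Big|\sum_{t<T}\one_E(X_t)\,Z_t\big(Q^U_{\theta\cdot(g,f)(X_t)}\big)\Big|\le2\Gamma(E,r,\tau_0)
\]
for all $\theta$, $U$, $r$, $E\in\mathcal E_r$ and $g\in N_{\tau_0}^K$. Let $\widehat f$ be the first accepted element, or a fixed one if none is accepted.

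Work on the event of Proposition \ref{prop:dev}. The polynomial in the test vanishes at every $\theta\cdot f_j(X_t)$. For the net point $f$ nearest to $f^*$, the conditional means of the summands are therefore $\lesssim\one_E(X_t)/T$, and this $f$ is accepted.

Now use the test for $\widehat f$ with $g$ nearest to $f^*$. Write $y=\theta\cdot(f^*,\widehat f)$ and $\Cx=\Cx(r,\tau_0)$. By Proposition \ref{prop:dev}(ii) and the Lipschitz bound on $Q^U$,
\begin{equation}\label{eq:arb}
\Big|\sum_{t<T}\one_E(X_t)\sum_{i\in U}\pi_{t,i}\,Q^U_{y(X_t)}(y_i(X_t))\Big|\lesssim\sqrt{n_E\,\Cx}.
\end{equation}

\emph{Step 2: Proof of (a).} We may assume $4r\le1$. Let $\bar y=\theta\cdot\bar g$, where $\bar g\in N_r^{2K}$ is nearest to $(f^*,\widehat f)$. Take $S\subseteq[2K]\setminus U$ and $\Delta\in\D$ with $\Delta\ge4r$. Let $E\in\mathcal E_r$ be the set on which, for all $i\in U$,
\[
\bar y_i-\bar y_l\ge\Delta\quad(l\in S),\qquad\bar y_l-\bar y_i\ge\Delta\quad(l\notin S\cup U).
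\]
On $E$, the numbers $Q_y^U(y_i)$, $i\in U$, have one fixed sign and modulus at least $(\Delta/2)^{2K-1}$. So \eqref{eq:arb} gives
\begin{equation}\label{eq:count}
\sum_{t<T}\one_E(X_t)\sum_{i\in U}\pi_{t,i}\lesssim\Delta^{-(2K-1)}\sqrt{n_E\,\Cx}.
\end{equation}

Suppose that $x\in\B$ and $e_i(x)\ge C_2\Delta$, with $C_2$ large. In a good direction, every estimated point is at least $2K\Delta$ from $y_i$. As in Lemma \ref{lem:gaps}, there is an empty interval of length $2\Delta$ on each side of $y_i$, with only true points between the two. Thus $x$ lies in one of the boundedly many sets $E$ above with $i\in U$. Using $n_E\le T$ and $\Cx\le Tr^{4K-2}$ in \eqref{eq:count},
\[
\frac1T\sum_{t<T}\pi_{t,i}\one\{e_i(X_t)\ge C_2\Delta\}\lesssim(r/\Delta)^{2K-1}\le(r/\Delta)^2 .
\]
Now \eqref{eq:dyadic} proves (a).

\emph{Step 3: Proof of (b).} Fix a dyadic constant $\Delta_1\le1$ that is small compared with $\rho_0$. We may assume $4r\le\Delta_1$. Since $\pi_{t,i}\ge p_0$, \eqref{eq:count} gives $n_E\lesssim\Cx$ at scale $\Delta_1$. Hence the set $\B_1=\{x\in\B:\max_ie_i(x)\ge\rho_0/4\}$ is covered by boundedly many elements of $\mathcal E_r$ with $n_E\lesssim\Cx$.

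Let $x\in\B\setminus\B_1$ and $e_i(x)\ge C_2\Delta$. At least $K_0-1$ of the separated true points are at distance $\rho_0/2$ or more from $f_i^*(x)$. Each has its own estimated point within $\rho_0/4$. In a good direction, at least $2(K_0-1)$ indices $l$ therefore satisfy $|\bar y_l-\bar y_i|\ge\Delta_1$.

Intersect the set $E$ of Step 2 with this condition. The result $E'\in\mathcal E_r$ contains $x$. On $E'$, at most $2K-1-2(K_0-1)=m_0$ factors of $Q^U_y(y_i)$ have modulus below $\Delta_1/2$, so $|Q_y^U(y_i)|\ge c\Delta^{m_0}$. Then \eqref{eq:arb} gives $n_{E'}\lesssim\Cx\Delta^{-2m_0}$.

It follows that $\{x\in\B:e_i(x)\ge C_2\Delta\}$ is covered by boundedly many elements of $\mathcal E_r$, each visited $\lesssim\Cx\Delta^{-2m_0}\le T(r/\Delta)^2$ times. Apply \eqref{eq:dyadic} to bound $\widehat\Risk$. For i.i.d.\ modes, Proposition \ref{prop:dev}(iii) transfers these counts to $\mu_T$, and $\B^c$ contributes at most $C/T\le Cr^2$ to $\Risk_i$. \qed

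\section{Proof of Theorem \ref{thm:rough}}

The idea is that a small, fast oscillation of one map acts like extra noise in that mode. This can conceal a much larger displacement of the other maps. Put $k=K-1$.

\emph{Step 1: Two mixing laws.} For a standard normal $Z$, the numbers
\[
\sigma_j=\sum_{i=1}^k(i\alpha)^j+\E(1+\sqrt vZ)^j
\]
are polynomials in $(\alpha,v)$. Let $P_{\alpha,v}$ be the monic polynomial of degree $K$ whose roots have power sums $\sigma_1,\dots,\sigma_K$. By Newton's identities,
\[
P_{\alpha,v}(z)=(z-1)\prod_{i=1}^k(z-i\alpha)+v\,\Psi(z,\alpha,v)
\]
for a polynomial $\Psi$. The value $P_{\alpha,v}(0)$ is the coefficient of $u^K$ in the formal series $\exp(-\sum_j\sigma_ju^j/j)$. At $\alpha=v=0$ we have $\sigma_j=1$ and $\partial_v\sigma_j=j(j-1)/2$, so the $v$-derivative of the series is $-u^2/(2(1-u))$. Hence $\Psi(0,0,0)=-1/2$.

Set $v=\lambda\alpha^k$. Then $\alpha^{-k}P_{\alpha,v}(\alpha z)$ is a polynomial in $(z,\alpha)$, equal at $\alpha=0$ to $-\prod_{i\le k}(z-i)-\lambda/2$. For a small fixed $\lambda>0$, the latter has $k$ simple real roots, none in $[k]$. By the implicit function theorem, for small $\alpha$ the roots of $P_{\alpha,v}$ are $\alpha z_1(\alpha),\dots,\alpha z_k(\alpha)$ and $z_K(\alpha)$, where the $z_i$ are real and smooth and $z_K(0)=1$. The $2k$ numbers $1,\dots,k,z_1(\alpha),\dots,z_k(\alpha)$ stay a constant distance apart.

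For small $\alpha\ge0$, let $G^0_\alpha$ be uniform on these roots, and let
\[
G^1_\alpha=\frac1K\Big(\sum_{i\le k}\delta_{i\alpha}+N(1,\lambda\alpha^k)\Big).
\]
Their first $K$ moments agree. The $j$-th moment of each is within $(C\sqrt j)^j\alpha^k$ of that of the uniform law on $\alpha,\dots,k\alpha,1$. For $G^1_\alpha$ this follows from the binomial expansion. For $G^0_\alpha$, write the power sum as a contour integral of $z^jP_{\alpha,v}'/P_{\alpha,v}$ over $|z|=2$, where $P_{\alpha,v}'/P_{\alpha,v}$ is Lipschitz in $v$.

Dilate both laws by a small $\rho$ and convolve with $N(0,1)$. By Lemma \ref{lem:kl}, the divergence of the second from the first is at most
\begin{equation}\label{eq:roughkl}
C\alpha^{2k}\rho^{2K+2}.
\end{equation}

\emph{Step 2: The prior.} Let $\gamma=d/\beta$. For a small $\eta>0$, set
\[
\Delta=T^{-\frac1{\gamma+2K+\eta}},\qquad\rho=\Delta^{\frac12+\eta},\qquad
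\tau=\rho(\Delta/\rho)^{k/2}=\Delta^{1+(\frac12-\eta)\frac{K-3}2},\qquad\ell=(\tau\log T)^{1/\beta}.
\]
Use the cubes and random types from the proof of Theorem \ref{thm:lower}, with $h^\beta$ asymptotic to a large constant times $\Delta$. Note that $\ell=o(h)$.

Take a smooth $\chi$, supported in $(-1,1)^d$, with $\sum_{n\in\mathbb Z^d}\chi(x-n)^2=1$. Put $W_I(x)=\sum_nZ_{I,n}\chi(x/\ell-n)$, where the $Z_{I,n}$ are independent standard normals. At points pairwise more than $2\ell$ apart in $\|\cdot\|_\infty$, the values of $W_I$ are independent standard normals.

On $I$, let $\alpha=\alpha(x)=(\Delta/\rho)\varphi_I(x)^2$ and define, for $i\le k$,
\[
\begin{array}{lll}
\text{type }0:&f_i^*=\rho\,\alpha z_i(\alpha)\,\mathbf v,&f_K^*=\rho\,z_K(\alpha)\,\mathbf v,\\[2pt]
\text{type }1:&f_i^*=\rho\,i\alpha\,\mathbf v,&f_K^*=\big(\rho+\sqrt\lambda\,\tau\varphi_I^kW_I\big)\mathbf v .
\end{array}
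\]
Outside the cubes, let $f_i^*=0$ and $f_K^*=\rho\mathbf v$. The deterministic parts have H\"older norm at most $\rho+C\Delta h^{-\beta}$. Only polynomially many $Z_{I,n}$ are involved, so with probability $1-o(1)$ all are $O(\sqrt{\log T})$. The random part then has H\"older norm $O(\tau\ell^{-\beta}\sqrt{\log T})=o(1)$. Thus, with probability $1-o(1)$, all the maps lie in $\mathcal H^\beta$ and are bounded by one.

\emph{Step 3: A type cannot be detected.} Fix the maps outside a cube $I$. Let $\mathbb P_0$ and $\mathbb P_1$ be the trajectory laws for its two types, the latter averaged over $W_I$. Let $\widetilde{\mathbb P}$ be the law for type $1$ when $W_I(X_t)$ is replaced by a fresh standard normal at every visit. By \eqref{eq:roughkl} and the chain rule,
\[
\operatorname{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P_0)\le CTh^d\Delta^{2K-2}\rho^4\le C\Delta^{3\eta}\to0 .
\]
The densities of $\mathbb P_1$ and $\widetilde{\mathbb P}$ agree on paths whose visits to $I$ are pairwise more than $2\ell$ apart. All transition densities are bounded, so the remaining paths have probability at most
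\[
CT^2h^d\ell^d\le C(\log T)^\gamma\,\Delta^{\gamma(\frac12-\eta)\frac{K-3}2-4K-2\eta}.
\]
By hypothesis $\gamma(K-3)/4>4K$, so this tends to zero for small $\eta$. Hence $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $o(1)$, uniformly in $I$ and in the other maps.

\emph{Step 4: Conclusion.} Any procedure guesses an expected fraction at least $1/2-o(1)$ of the types wrongly. This remains true after discarding the exceptional event of Step 2. On each core, the first $k$ maps of the two types take $2k\ge K+1$ deterministic values that are $c\Delta$ apart. Guess the type using $\sum_{i\le k}e_i^2$, as in the proof of Theorem \ref{thm:lower}. This gives
\[
\mathfrak M_T(p)\ge c\Delta^2=cT^{-2/(\gamma+2K+\eta)},
\]
which exceeds $T^{-2/(\gamma+2K)}$ by a power of $T$. \qed

\section{Proof of Corollaries}

\subsection{Proof of Corollary \ref{cor:holder}}
With $\gamma=d/\beta$, the classical entropy bound \cite[Theorem 2.7.1]{VW} gives $J(\eta)\lesssim\eta^{-\gamma}$. Take the largest dyadic $\tau$ allowed by the second condition in \eqref{eq:crit}.

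If $\gamma\le2$, then $\Cx(r,\tau)\lesssim r^{-\kappa}$ with $\kappa=\gamma$, for every $\omega$. If $\gamma>2$ and $\omega=1$, then
\[
\Cx(r,\tau)\lesssim r^{-\gamma}+\tau^{2-\gamma}\lesssim r^{-\kappa},\qquad\kappa=\max\{\gamma,\ m'(\gamma/2-1)\}.
\]
So \eqref{eq:crit} holds when $r$ is $C\Lambda^C(T\omega^2)^{-1/(2m+\kappa)}$, rounded up to a power of two. If this $r$ exceeds one, or if $\tau<1/T$, then $T\omega^2\lesssim1$ and the claim is trivial. Otherwise Theorem \ref{thm:main} applies. Finally, $\kappa=\gamma$ exactly when $\beta\ge d/2-d/m'$. \qed

\subsection{Proof of Corollary \ref{cor:linear}}
Both classes have $J(\eta)\lesssim1$ on $\D$, so the preceding argument applies with $\kappa=0$.

By Assumptions \ref{as:noise} and \ref{as:stab}, $\mu_T$ dominates a constant multiple of Lebesgue measure on the unit ball. The part of that ball on which $|Ax|<\eta\|A\|_F$ has volume at most $C\eta$. Apply this to the $K$ matrices $\widehat A_j-A_i^*$, with $\eta$ a small constant. It gives $\Risk_i\ge c\min_j\|\widehat A_j-A_i^*\|_F^2$.

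For optimality, take $y$ from Lemma \ref{lem:match}, and compare $A_i^*=\Delta y_i\mathbf v\mathbf v^\top$ with $A_i^*=\Delta y_{K+i}\mathbf v\mathbf v^\top$. The transition laws at $x$ have divergence at most $C(\Delta|x|)^{2m}$. This follows from Lemma \ref{lem:kl} when $\Delta|x|\le1/4$, and from the convexity bound $C\Delta^2|x|^2$ otherwise. The trajectory laws thus have divergence at most $CT\Delta^{2m}$. With $\Delta=cT^{-1/(2m)}$, the guessing argument of Theorem \ref{thm:lower} on the unit ball gives an expected risk of at least $c_p\Delta^2$. For constant maps, compare $\Delta y_i\mathbf v$ with $\Delta y_{K+i}\mathbf v$ in the same way. \qed

\appendix
\section{Probabilistic Tools}

\begin{theorem}[Harris; see \cite{HM}]\label{thm:harris}
Let $P$ be a Markov kernel and let $V\ge0$ satisfy $PV\le aV+C_0$ with $a\in(0,1)$. Suppose that for some $R>2C_0/(1-a)$, some $\alpha>0$ and some probability measure $\nu$, we have $P(x,\cdot)\ge\alpha\nu$ whenever $V(x)\le R$. Then $P$ has an invariant law $\mu$, and $\|P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le C(1+V(x))\varrho^t$. The constants $C$ and $\varrho<1$ depend only on $a,C_0,R,\alpha$.
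\end{theorem}

The next lemma is a variant of the moment-matching bound in \cite{WY}.

\begin{lemma}\label{lem:kl}
Let $G,G'$ be laws on $\R$, with $\int e^{u^2}dG<\infty$ and $G'$ supported in $[-\rho,\rho]$, where $\rho\le1/4$. Suppose that their $j$-th moments agree for $j<n$ and differ by at most $\zeta(\rho\sqrt j)^j$ for $j\ge n$. Then
\[
\operatorname{KL}\big(G*N(0,1)\,\|\,G'*N(0,1)\big)\le C_n\zeta^2\rho^{2n}.
\]
\end{lemma}
\begin{proof}
Translate both laws so that $G'$ is centered. The new moment differences $\delta_j$ vanish for $j<n$, and the binomial formula gives $|\delta_j|\le\zeta(2\rho\sqrt j)^j$. Let $\phi$ be the standard normal density. By Jensen's inequality, $G'*\phi\ge e^{-\rho^2/2}\phi$. The Hermite expansion gives $G*\phi-G'*\phi=\phi\sum_j\delta_j\mathrm{He}_j/j!$. By orthogonality and $j^j\le e^jj!$,
\[
\operatorname{KL}\le\chi^2\le e^{\rho^2/2}\sum_{j\ge n}\frac{\delta_j^2}{j!}\le e^{\rho^2/2}\zeta^2\sum_{j\ge n}(4e\rho^2)^j\le C_n\zeta^2\rho^{2n}.\qedhere
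\]
\end{proof}

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Claim \ref{cl:m}]
An alternating chain consists of distinct non-empty proper subsets of $[2K]$, so it has at most $2K-1$ members.

Let $p_1$ be a smallest entry of $p$, and order the entries of $w=(p,-p)$ as follows. Start with $p_1$, and then take $-p_j,p_j$ for each of the $K-k$ larger entries. This produces $2(K-k)+1$ alternating partial sums. Return to zero with $-p_1$. Each of the remaining $k-1$ pairs gives one more partial sum, of either desired sign. Hence $m(p)\ge2K-k\ge K$.

If the larger entries equal $2p_1$, then every non-zero $w(S)$ has modulus at least $p_1=1/(2K-k)$. For an alternating chain, the sequence $0,w(S_1),\dots,w(S_m),0$ then has total variation at least $2mp_1$. This variation is at most $\sum_j|w_j|=2$, so $m\le2K-k$.
\end{proof}

\end{document}
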